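\documentclass[10pt,oneside]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\bT}{\mathbf T}
\newcommand{\bB}{\mathbf B}
\newcommand{\cl}{\mathcal L}
\newcommand{\cn}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\title{Dimension-Free Sparse Approximation of\\ Higher Order Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a convex combination of $\Lip(\gamma)$ functions, together with its derivatives up to order $q$, can be approximated throughout a set of data $\Sigma$ using $n$ of its terms. The guarantee of Lyons and McLeod for their HOLGRIM algorithm requires $n$ to be a packing number of $\Sigma$ multiplied by the dimension of a space of jets. We prove upper and lower bounds in terms of a single quantity, a majorising measure functional of $\Sigma$ for $\|x-y\|^{\gamma-q}$. For real-valued functions on a Hilbert space of any dimension, the bounds match for every $\Sigma$, up to constants depending only on $\gamma$ and an additive $n^{-1/2}$. This holds whenever $\gamma\le2$, and for all $\gamma$ under a suitable choice of tensor norms. When the metric entropy of the data grows like a sufficiently large power, the optimal number of terms is the logarithm of the packing number. Finally, for the usual Fr\'echet norms on derivatives, we show that no bi-Lipschitz invariant guarantee improves beyond $\gamma=2$.
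\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A model given as a long linear combination of features is expensive to evaluate, and one would like to discard most of the features without changing its output on the data of interest. Recombination \cite{LL12} does this while preserving finitely many linear functionals exactly. Lyons and McLeod combine it with a greedy choice of functionals in GRIM \cite{LM22}. Their refinement HOLGRIM \cite{LM24} treats features that are $\Lip(\gamma)$ functions in the sense of Stein \cite{Ste70}.

Their setting is as follows. The data $\Sigma$ lie in a Banach space $V$, the features $f_i$ take values in a Banach space $W$, and $\gamma\in(k,k+1]$ for an integer $k\ge0$. The target is $\vph=\sum a_if_i$, and $C:=\sum|a_i|\,\|f_i\|_{\Lip(\gamma)}$. It is to be approximated within $\ep$ throughout $\Sigma$, along with its derivatives up to a chosen order $q\le k$. If $\dim V=d$ and $\dim W=c$, then by \cite[Theorem 10.1]{LM24} it suffices to keep
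\begin{equation}\label{eq:holgrim}
1+c\binom{d+k}{k}N(\Sigma,r)\quad\text{features, where}\quad 2Cr^{\gamma-q}=\frac{\ep}{cd^q}
\end{equation}
and $N(\Sigma,r)$ is the $r$-packing number. They observe that smoother features therefore need less concentrated data \cite[Remark 10.7]{LM24}.

For high dimensional data, such as paths, the bound \eqref{eq:holgrim} says little. The binomial coefficient is unbounded in $d$, and the packing number is typically exponential in a power of $1/r$. There is also no lower bound to show which of these costs is real. This suggests the following aims.

\medskip\noindent\textbf{MAIN GOALS}
\begin{enumerate}
\item[(1)] Identify the property of the data that is necessary and sufficient for sparse approximation, with constants independent of the dimension.
\item[(2)] Determine how much regularity beyond Lipschitz continuity helps when the dimension is not bounded.
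\end{enumerate}

Let $E_n(\Sigma)$ be the worst-case error of the best $n$-term approximation when $C=1$. The quantity that governs it is
\begin{equation}\label{eq:Gamma}
\Gamma_n(\Sigma,s):=\inf_{\lambda(\Sigma)\le n}\ \sup_{x\in\Sigma}\int_0^1\min\left\{1,\sqrt{\frac1n\log_+\frac1{\lambda(B(x,r))}}\right\}d(r^s),
\end{equation}
where $\lambda$ ranges over the positive Borel measures on $\Sigma$ of mass at most $n$. Taking $\lambda$ to be the counting measure of an $r$-net with $n$ points gives $\Gamma_n\le r^s$, which is the mechanism behind \eqref{eq:holgrim}. In general it is far better to spread the mass over many more points.

Our main result is the \emph{Sparsity Theorem} \ref{thm:main}. It bounds $E_n$ from above and below for all $V$, $W$ and $\gamma$, in terms of $\Gamma_n$ and two constants that do not involve $\Sigma$. When $V$ is a Hilbert space of any dimension and $W=\R$, it gives
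\begin{equation}\label{eq:intro}
E_n(\Sigma)+n^{-1/2}\asymp\Gamma_n(\Sigma,\gamma-q)+n^{-1/2}
\end{equation}
for every compact $\Sigma$ and every $n$, with constants depending only on $\gamma$. No further hypothesis is needed for $\gamma\le2$. For $\gamma>2$ the class $\Lip(\gamma)$ depends on a choice of tensor norms, and \eqref{eq:intro} holds for the \emph{contraction norms} of Section \ref{sec:lip}. Under these norms both Gaussian kernels and smooth ridge functions have $\Lip(\gamma)$ norms independent of the dimension.

For example, suppose that $\log N(\Sigma,r)\asymp r^{-p}$. If $p<2(\gamma-q)$ then $O((C/\ep)^2)$ features suffice. If $p>2(\gamma-q)$ then the optimal number has order $(C/\ep)^{p/(\gamma-q)}$, whereas the packing number in \eqref{eq:holgrim} is at least exponential in this quantity.

The tensor norms matter. For the usual Fr\'echet norms on derivatives, the \emph{Saturation Theorem} \ref{thm:sat} shows that the best bi-Lipschitz invariant guarantee is $\Gamma_n(\Sigma,2)$ for every $\gamma>2$. For the Hilbert tensor norms used in \cite[Remark 10.13]{LM24}, the upper bound in \eqref{eq:intro} holds for every $\gamma$. For these norms we prove a matching lower bound only for data of polynomial entropy (Theorem \ref{thm:ridge}). We make no claim about the order of $E_n$ when it lies below $n^{-1/2}$, as it eventually does in fixed dimension.

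Several lines of earlier work are close to ours. Maurey's lemma \cite{Pis81} gives dimension-free sparse approximation in spaces of non-trivial type, and type is necessary for this (see \cite{IK26}). The uniform norm has no such type. The greedy estimates of \cite{LZ26} concern $L_p$ with $p<\infty$ and assume that the entropy of the convex hull of the features is known. For Lipschitz features, chaining bounds for random sampling go back to Jain and Marcus \cite{JM75}; see \cite[Chapter 14]{LT91} for the majorising measure form. Applied to smooth features, those bounds give the exponent $1$ in place of $\gamma$. Building on Spencer's theorem \cite{Spe85}, Reis and Rothvoss \cite{RR22} obtain the error $\sqrt{\log(2M/n)/n}$ for bounded functions on $M$ points. This is the upper bound in \eqref{eq:intro} for well separated data. Mendelson \cite{Men11} bounds discrepancy from above by chaining functionals whose first levels are omitted, and the mass $n$ in \eqref{eq:Gamma} plays a similar role. We know of no earlier bound for this problem that is both independent of the dimension and sensitive to regularity beyond Lipschitz continuity.

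For the upper bound we chain Taylor polynomials, as Kolmogorov and Tikhomirov \cite{KT59} do in fixed dimension. We then thin the weights by partial colouring, following Matou\v sek \cite{Mat96} and Siegel \cite{Sie23}. The dimension disappears because each Taylor remainder is treated as one vector, whose norm concentrates, and is never expanded in coordinates. For the lower bound we adapt Talagrand's greedy partitions and packing trees \cite{Tal87,Tal96,BDOS20}. A single tree only defeats random sampling. To defeat every choice of $n$ features we extract of order $n$ disjoint configurations, average over them, and finish with a counting argument in the style of Elton \cite{Elt83}.

The paper is organised as follows. Sections \ref{sec:lip} and \ref{sec:prob} fix the function classes and the problem. Section \ref{sec:taylor} controls pointwise values by Taylor remainders, and Section \ref{sec:alg} gives the thinning algorithm. Section \ref{sec:forest} proves the \emph{Forest Lemma}, on which the lower bound rests. The \emph{Sparsity Theorem} is stated, discussed and proved in Section \ref{sec:main}. Section \ref{sec:tensor} treats the other tensor norms.

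\section{Lipschitz Functions and Two Structural Constants}\label{sec:lip}

Throughout, $V$ and $W$ are non-zero real Banach spaces of any dimension, $\gamma\in(k,k+1]$, $q\in\{0,\dots,k\}$ and
\[
s:=\gamma-q>0.
\]
Balls $B(x,r)$ are closed. The letters $K$ and $\kappa$ denote positive constants whose values may change from line to line. Unless we say otherwise they depend only on $\gamma$, as do the constants implicit in $\asymp$.

We use the conventions of \cite[Section 2]{LM24}. The tensor powers of $V$ carry \emph{admissible} norms. This means that permutations of the factors are isometries, that $\|v\otimes w\|\le\|v\|\|w\|$, and that the dual norms satisfy the same inequality. Let $\cl_l$ be the space of symmetric bounded linear maps $V^{\otimes l}\to W$ with the operator norm, so that $\cl_0=W$.

\begin{definition}[$\Lip(\gamma,\Sigma,W)$ functions]
Let $\Sigma\subset V$ be closed and let $\psi=(\psi^{(0)},\dots,\psi^{(k)})$ with $\psi^{(l)}:\Sigma\to\cl_l$. Set
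\[
R^\psi_l(x,y)[v]:=\psi^{(l)}(y)[v]-\sum_{i=0}^{k-l}\frac1{i!}\psi^{(l+i)}(x)\big[v\otimes(y-x)^{\otimes i}\big].
\]
Then $\|\psi\|_{\Lip(\gamma,\Sigma,W)}$ is the least $M$ such that $\|\psi^{(l)}(x)\|\le M$ and $\|R_l^\psi(x,y)\|\le M\|y-x\|^{\gamma-l}$ for all $l\le k$ and $x,y\in\Sigma$. We write $\Lambda^q_\psi(x):=\max_{l\le q}\|\psi^{(l)}(x)\|$.
\end{definition}

A function $f$ on $V$ is identified with $(f,Df,\dots,D^kf)$. By Taylor's formula, its $\Lip(\gamma,V,W)$ norm is the maximum of the supremum norms of these derivatives and the $(\gamma-k)$-H\"older constant of $D^kf$.

\begin{definition}[Structural constants]
The \emph{type constant} $\bT\in[1,\infty]$ is the least $\bT\ge1$ such that
\[
\E\Big\|\sum_ig_iy_i\Big\|\le\bT\Big(\sum_i\|y_i\|^2\Big)^{1/2}
\]
for all $l\le k$ and all finite families $y_i\in\cl_l$, where the $g_i$ are independent standard Gaussians. The \emph{bump constant} $\bB\in[1,\infty]$ is the infimum of $\|b\|_{\Lip(\gamma,V,\R)}$ over functions $b$ that equal $1$ on $B(0,1)$ and vanish outside $B(0,2)$.
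\end{definition}

When $V$ is a Hilbert space we consider three families of tensor norms. The \emph{projective norms} give $\cl_l$ the usual norm of a multilinear map. The \emph{Hilbert norms} $|\cdot|$ come from the induced inner products. The \emph{contraction norms} are
\[
\|v\|:=\max_P|C_Pv|,\qquad v\in V^{\otimes l}.
\]
Here $P$ ranges over all collections of disjoint pairs in $\{1,\dots,l\}$, including the empty one, and $C_P$ contracts each pair of factors using the inner product. For instance, the contraction norm of a matrix is the larger of its Hilbert--Schmidt norm and the absolute value of its trace.

\begin{lemma}[Bounds on the Structural Constants]\label{lem:const}
Let $W=\R$.
\begin{enumerate}
\item[(a)] If $\gamma\le1$ then $\bT=\bB=1$ for every $V$.
\item[(b)] If $V$ is a Hilbert space then the contraction norms are admissible. We have $\bT\le K$ for the Hilbert and contraction norms, and $\bB\le K$ for the projective and contraction norms.
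\item[(c)] If $V$ is a Hilbert space and $\gamma\le2$ then $\bT,\bB\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $\cl_0=\R$ and take $b(x)=\min\{1,(2-\|x\|)_+\}$.

For (b), invariance under permutations is clear. A contraction of $v\otimes w$ is a matrix product of a contraction of $v$ with a contraction of $w$. The Cauchy--Schwarz inequality therefore gives $\|v\otimes w\|\le\|v\|\|w\|$. The dual unit ball is the convex hull of the functionals $v\mapsto\ip a{C_Pv}$ with $|a|\le1$, and the tensor product of two such functionals is another one. This proves admissibility.

The contraction norm on $V^{\otimes l}$ is equivalent to the Hilbertian norm $(\sum_P|C_Pv|^2)^{1/2}$, with a constant depending only on $l$. Hilbert spaces satisfy the type inequality with constant $1$, so $\bT\le K$ in both cases.

For the projective and contraction norms, the inner product has norm at most $1$ as a functional on $V^{\otimes2}$. Take $b(x)=\beta(\|x\|^2)$ for a fixed smooth cut-off $\beta$. For $l\le k+1$, the form $D^lb(x)$ is a linear combination of at most $K$ permuted tensor products of copies of $\ip x\cdot$ and of the inner product. The coefficients are bounded and vanish when $\|x\|>2$. Hence $\|D^lb\|\le K$ for $l\le k+1$, and $\bB\le K$.

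If $\gamma\le2$ then $k\le1$ and the tensor norms play no role, so (c) follows from (b).
\end{proof}

\section{Sparse Approximation Problem Formulation}\label{sec:prob}

Let $\Sigma\subset V$ be non-empty and compact. In \cite[Section 3]{LM24} one is given $\vph=\sum a_if_i$ and bounds $A_i\ge\|f_i\|_{\Lip(\gamma,\Sigma,W)}$. One seeks a sparse $u=\sum b_if_i$ with $\sum|b_i|A_i\le C:=\sum|a_i|A_i$ and $\sup_\Sigma\Lambda^q_{\vph-u}\le\ep$. Since $\vph/C$ is a convex combination of the functions $\mathrm{sign}(a_i)f_i/A_i$, it is enough to study the following quantities.

\begin{definition}[Optimal errors]
Set
\[
E_n(\Sigma):=\sup_{(f_i),\,\vph}\ \inf_u\ \sup_{x\in\Sigma}\Lambda^q_{\vph-u}(x).
\]
Here $(f_i)$ is a finite family in the unit ball of $\Lip(\gamma,\Sigma,W)$, $\vph$ is a convex combination of the $f_i$, and $u$ is a convex combination of at most $n$ of them. Define $E^\flat_n(\Sigma)$ in the same way, but require the $f_i$ to lie in the unit ball of $\Lip(\gamma,V,W)$ and allow $u$ to be any linear combination of at most $n$ of them.
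\end{definition}

Clearly $E_n^\flat\le E_n$. We prove upper bounds for $E_n$ and lower bounds for $E_n^\flat$. Write
\[
\omega_n(p):=\min\Big\{1,\sqrt{n^{-1}\log_+(1/p)}\Big\},\qquad I_\lambda(x):=\int_0^1\omega_n\big(\lambda(B(x,r))\big)\,d(r^s),
\]
with $\omega_n(0)=1$. Thus $\Gamma_n(\Sigma,s)=\inf_\lambda\sup_xI_\lambda(x)$. The function $\omega_n$ is non-increasing, vanishes on $[1,\infty)$, and satisfies
\begin{equation}\label{eq:subadd}
\omega_n(pp')\le\omega_n(p)+\omega_n(p').
\end{equation}
We call a set \emph{$r$-separated} if its points are more than $r$ apart, and let $N(\Sigma,r)$ be the largest size of such a subset of $\Sigma$.

\begin{lemma}[Comparison with Packing Numbers]\label{lem:pack}
For $0<r\le1$,
\[
r^s\omega_n\Big(\frac n{N(\Sigma,2r)}\Big)\le\Gamma_n(\Sigma,s)\le Kn^{-1/2}+K\sum_{j\ge1}2^{-js}\omega_n\Big(\frac1{N(\Sigma,2^{-j})}\Big).
\]
\end{lemma}

\begin{proof}
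There are $N(\Sigma,2r)$ disjoint balls of radius $r$ centred in $\Sigma$, and one of them has mass at most $n/N(\Sigma,2r)$. This gives the first inequality. For the second, take $\lambda=\sum_{j\ge1}2^{-j}\nu_j$, where $\nu_j$ is the uniform probability measure on a maximal $2^{-j}$-separated set. Then $\lambda(B(x,2^{-j}))\ge2^{-j}/N(\Sigma,2^{-j})$, and we apply \eqref{eq:subadd}.
\end{proof}

\section{Pointwise Values Via Taylor Remainders}\label{sec:taylor}

In this section we bound $\Lambda_\psi^q(x)$ by a weighted sum of Taylor remainders taken along a chain of points leading to $x$. The dimension of $V$ does not enter.

\begin{lemma}[Taylor Chaining]\label{lem:chain}
Let $\Sigma$ be finite, let $\lambda$ be a Borel measure on $V$ of mass at most $n$, and set $r_j:=4^{-j}$. There are subsets $T_0,\dots,T_J\subset\Sigma$ with $\sum_{z\in T_j}\lambda(B(z,r_j))\le n$ for each $j$, and linear maps
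\[
S_{j,z,l}:\Lip(\gamma,\Sigma,W)\to\cl_l\qquad(0\le j\le J,\ z\in T_j,\ 0\le l\le k)
\]
of norm at most $1$, with the following property. For every $x\in\Sigma$ there are points $x_j\in T_j$ such that $\lambda(B(x_j,r_j))\ge\lambda(B(x,r_{j+1}))$ and, for every $\psi$,
\begin{equation}\label{eq:chain}
\Lambda^q_\psi(x)\le8^\gamma\sum_{j=0}^Jr_j^s\sum_{l=0}^k\|S_{j,x_j,l}\psi\|.
\end{equation}
\end{lemma}

\begin{proof}
For each $j$, run through the points $z\in\Sigma$ in order of decreasing $\lambda(B(z,r_j))$. Put a point in $T_j$ if it is more than $2r_j$ from all points already there. The balls $B(z,r_j)$ with $z\in T_j$ are disjoint, which gives the bound on their total mass. Every $y\in\Sigma$ has a point $\pi_j(y)\in T_j$ with
\[
\|y-\pi_j(y)\|\le2r_j\quad\text{and}\quad\lambda(B(\pi_j(y),r_j))\ge\lambda(B(y,r_j)).
\]
Choose $J$ with $T_J=\Sigma$. Given $x$, set $x_J:=x$ and $x_j:=\pi_j(x_{j+1})$ for $j<J$. Then $\|x-x_j\|\le\frac83r_j$ for all $j$. In particular $B(x_{j+1},r_j)\supset B(x,r_{j+1})$ for $j<J$, which gives the stated inequality between masses.

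Define $S_{0,z,l}\psi:=\psi^{(l)}(z)$ and, for $j\ge1$,
\[
S_{j,z,l}\psi:=(8r_j)^{l-\gamma}R^\psi_l(\pi_{j-1}(z),z).
\]
These maps have norm at most $1$ because $\|z-\pi_{j-1}(z)\|\le8r_j$.

Let $P_j(y):=\sum_{l\le k}\frac1{l!}\psi^{(l)}(x_j)[(y-x_j)^{\otimes l}]$ and $P_{-1}:=0$. For $h\le q$ we have
\[
\psi^{(h)}(x)=D^hP_J(x)=\sum_{j=0}^JD^h(P_j-P_{j-1})(x).
\]
The $l$th derivative of the polynomial $P_j-P_{j-1}$ at $x_j$ is $R^\psi_l(x_{j-1},x_j)$ if $j\ge1$, and $\psi^{(l)}(x_0)$ if $j=0$. Expanding this polynomial about $x_j$ and using admissibility gives
\[
\|D^h(P_j-P_{j-1})(x)\|\le\sum_{l=h}^k(8r_j)^{\gamma-l}\|x-x_j\|^{l-h}\|S_{j,x_j,l}\psi\|\le8^\gamma r_j^{\gamma-h}\sum_{l=0}^k\|S_{j,x_j,l}\psi\|.
\]
Since $r_j^{\gamma-h}\le r_j^s$, this proves \eqref{eq:chain}.
\end{proof}

\section{The Thinning Algorithm}\label{sec:alg}

Recombination spends one feature for each scalar constraint that it enforces. The algorithm of this section keeps a whole Taylor remainder small at the price of a fraction of a feature. It uses two published results.

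\begin{theorem}[Gaussian Correlation Inequality \cite{Roy14}]\label{thm:royen}
If $\mu$ is a centred Gaussian measure on $\R^m$ and $U,U'$ are closed symmetric convex sets, then $\mu(U\cap U')\ge\mu(U)\mu(U')$.
\end{theorem}

\begin{theorem}[Partial Colouring \cite{Rot17}]\label{thm:rot}
There is a universal $\delta\in(0,1)$ with the following property. Let $m\ge1/\delta$ and let $H\subset\R^m$ be a subspace of dimension at least $(1-\delta)m$. Let $U\subset H$ be closed, symmetric and convex, with standard Gaussian measure in $H$ at least $e^{-\delta m}$. Then $U\cap[-1,1]^m$ contains a point with at least $\delta m$ coordinates equal to $\pm1$.
\end{theorem}

Suppose we are given finitely many features $f_i$ and finitely many linear maps $S_\alpha$, each taking values in one of $\cl_0,\dots,\cl_k$, with $\|S_\alpha f_i\|\le1$. Suppose also that we are given weights $p_\alpha\in[0,1]$ with $\sum_\alpha p_\alpha\le n$, and that $n\ge2/\delta$.

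\medskip\noindent\textbf{Thinning Step}

\noindent Let $b$ be a probability vector with $M>n$ non-zero entries.
\begin{enumerate}
\item[(A)] Let $I$ index the $m:=\lceil M/2\rceil$ smallest non-zero entries, and set $H:=\{y\in\R^I:\sum_{i\in I}y_ib_i=0\}$.
\item[(B)] Find $y\in H\cap[-1,1]^I$, with at least $\delta m/2$ coordinates equal to $-1$, such that
\begin{equation}\label{eq:step}
\Big\|\sum_{i\in I}y_ib_iS_\alpha f_i\Big\|\le m^{-1/2}\Big(\bT+\sqrt{2\log\tfrac4{\delta p_\alpha}}\Big)\quad\text{whenever }p_\alpha>0.
\end{equation}
\item[(C)] Replace $b_i$ by $(1+y_i)b_i$ for each $i\in I$.
\end{enumerate}

\begin{lemma}[Thinning]\label{lem:thin}
Assume $\bT<\infty$, and let $f_i$, $S_\alpha$ and $p_\alpha$ be as above, for any $n\ge1$. For every convex combination $\vph$ of the $f_i$ there is a convex combination $u$ of at most $n$ of them such that
\[
\|S_\alpha(\vph-u)\|\le K\big(\bT n^{-1/2}+\omega_n(p_\alpha)\big)\quad\text{for every }\alpha.
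\]
\end{lemma}

\begin{proof}
Any convex combination $u$ satisfies $\|S_\alpha(\vph-u)\|\le2$. This settles the case $n<2/\delta$, and it settles every $\alpha$ with $\omega_n(p_\alpha)=1$. Assume from now on that $n\ge2/\delta$.

We check that (B) can be carried out. For $i\in I$, at least $m$ entries of $b$ are no smaller than $b_i$, so $b_i\le1/m$. The left side of \eqref{eq:step} is therefore a seminorm in $y$ that is $m^{-1/2}$-Lipschitz for the Euclidean norm. Its mean under the standard Gaussian measure on $\R^I$ is at most $\bT m^{-1/2}$. By Jensen's inequality the same is true on $H$.

By Gaussian concentration, the $\alpha$th constraint in \eqref{eq:step} defines a subset of $H$ of measure at least $1-\delta p_\alpha/4\ge e^{-\delta p_\alpha/2}$. By Theorem \ref{thm:royen} the intersection of these sets has measure at least $e^{-\delta n/2}\ge e^{-\delta m}$. Moreover $H$ has codimension $1\le\delta m$. Theorem \ref{thm:rot} now provides a point $y$, and either $y$ or $-y$ is as required.

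Start from the coefficients of $\vph$ and repeat the step until at most $n$ entries remain. Each step produces a probability vector and multiplies $M$ by at most $1-\delta/4$. The factors $m^{-1/2}$ therefore sum to at most $Kn^{-1/2}$. Adding the bounds \eqref{eq:step} gives
\[
\|S_\alpha(\vph-u)\|\le Kn^{-1/2}\big(\bT+\sqrt{\log(1/p_\alpha)}\big)
\]
whenever $p_\alpha>0$. This is the claim for the remaining $\alpha$.
\end{proof}

\begin{remark}
The number of steps is logarithmic in the initial number of features. The proof of Theorem \ref{thm:rot} in \cite{Rot17} is a randomised algorithm that computes the Euclidean projection of a Gaussian vector onto $U\cap[-1,1]^m$. Each step is thus a convex program.
\end{remark}

\section{Forest Lemma}\label{sec:forest}

In this section we show that a large value of $\Gamma_n$ forces $\Sigma$ to contain a family of nested balls that encodes $2n$ quantitatively independent functions. Here $\Sigma$ is finite, $s>0$ is arbitrary, constants depend only on $s$, and $r_j:=32^{-j}$.

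\begin{definition}[Forests]
A \emph{node} is a pair $v=(z,j)$ with $z\in\Sigma$ and $j\in\mathbb Z_{\ge0}$. It has centre $z_v:=z$, radius $r_v:=r_j$ and \emph{outer ball} $B(z_v,2r_v)$. A node $v'$ is a \emph{descendant} of $v$ if $r_{v'}<r_v$ and the outer ball of $v'$ lies in $B(z_v,r_v/2)$. A \emph{forest} is a finite set of nodes in which any two either have disjoint outer balls or are related by descent. A \emph{leaf} is a node with no descendant in the forest. Its \emph{path} $[v]$ consists of $v$ and the nodes of the forest from which it descends.
\end{definition}

\begin{lemma}[\textbf{Forest Lemma}]\label{lem:forest}
There are constants $K_0,\kappa_0>0$ for which the following is true. Suppose that $\ep\ge n^{-1/2}$ and $\Gamma_n(\Sigma,s)>K_0\ep$. Then there are a forest $\cn$ and vectors $\zeta^v\in\{\pm1\}^{2n}$, for $v\in\cn$, such that
\begin{equation}\label{eq:forest}
\max_{v'\text{ a leaf}}\Big|\sum_{v\in[v']}r_v^s\ip a{\zeta^v}\Big|\ge\kappa_0\ep\|a\|_1\quad\text{for every }a\in\R^{2n}.
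\end{equation}
\end{lemma}

\begin{proof}
We construct a measure $\lambda$ with $\sup_xI_\lambda(x)\le K\ep$. The hypothesis will force its mass to be large, and the excess mass will produce the forest.

\medskip\noindent\emph{Step 1: values of nodes.}
Fix $J$ such that $\Sigma$ is $r_J$-separated. Set $\theta_j:=0$ on $\Sigma$ for $j\ge J$. For $j<J$ define recursively
\begin{equation}\label{eq:theta}
\theta_j(x):=\max\Big\{r_{j+2}^s\,\omega_n(1/M)+\min_{l\le M}\theta_{j+2}(z_l)\Big\},
\end{equation}
where the maximum is over non-empty $4r_{j+2}$-separated sets $\{z_1,\dots,z_M\}\subset\Sigma\cap B(x,r_j/4)$. Fix a maximising set, and call the nodes $(z_l,j+2)$ the \emph{children} of $(x,j)$. They are descendants of $(x,j)$ and have disjoint outer balls. Taking children repeatedly therefore gives a forest, which we call the \emph{tree} of $(x,j)$.

Call $(x,j)$ \emph{heavy} if $\theta_j(x)>\ep$. Run through the heavy nodes in order of increasing radius, and keep each one whose outer ball misses the outer balls of those already kept. Call the nodes kept \emph{roots}. If $(x,j)$ is heavy, then $x$ is within $4r_j$ of the centre of a root.

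\medskip\noindent\emph{Step 2: the measure.}
Let $j(x)$ be the least $j\ge0$ such that $\theta_i(x)\le\ep$ for all $i\ge j$. Partition $\Sigma$ as follows. Choose a remaining point $z$ with $j(z)$ minimal, remove the set $A_z$ of remaining points within $4r_{j(z)+1}$ of $z$, and repeat. Let $Z$ be the set of chosen points. The nodes $(z,j(z)+1)$ with $z\in Z$ have disjoint outer balls, and $j(x)\ge j(z)$ for all $x\in A_z$.

Fix $z\in Z$ and write $j=j(z)$. Call $A_z$ a cell of level $j+1$, with centre $z$ and weight $1$. For $i\ge j+2$, split each cell $A$ of level $i-1$ into cells of level $i$ as follows. For $l=1,2,\dots$ choose a remaining point $z_l\in A$ that maximises $\theta_i$. The $l$th subcell consists of the remaining points within $4r_i$ of $z_l$. Its centre is $z_l$, and its weight is that of $A$ divided by $2l^2$. The weights at each level sum to at most $1$.

Suppose that $x$ lies in the $l$th subcell, and write $l_i(x):=l$. The points $z_1,\dots,z_l$ are $4r_i$-separated and lie within $8r_{i-1}=r_{i-2}/4$ of $x$. At each of them $\theta_i$ is at least $\theta_i(x)$. Hence \eqref{eq:theta} gives
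\[
\theta_{i-2}(x)\ge r_i^s\omega_n(1/l_i(x))+\theta_i(x).
\]
This also holds when $i-2\ge J$, since then $l_i(x)=1$. Summing over $i$ yields
\begin{equation}\label{eq:tele}
\sum_{i\ge j+2}r_i^s\omega_n(1/l_i(x))\le\theta_j(x)+\theta_{j+1}(x)\le2\ep\qquad(x\in A_z).
\end{equation}

Define a measure $\mu_z$ by placing, at the centre of each cell of level $i\ge j+1$, a mass equal to $2^{-(i-j)}$ times the weight of that cell. Then $\mu_z(\Sigma)\le1$, and for $x\in A_z$ and $i\ge j+1$,
\[
\mu_z(B(x,4r_i))\ge4^{-(i-j)}\prod_{h=j+2}^il_h(x)^{-2}.
\]
By \eqref{eq:subadd},
\[
\omega_n\big(\mu_z(B(x,4r_i))\big)\le2\sqrt{\frac{i-j}n}+2\sum_{h=j+2}^i\omega_n(1/l_h(x)).
\]
Multiply this by $r_i^s$, sum over $i$, and use \eqref{eq:tele} and $n^{-1/2}\le\ep$. The radii $r\ge4r_{j+1}$ contribute at most $2n^{-1/2}$ to $I_{\mu_z}(x)$. We conclude that
\begin{equation}\label{eq:muz}
I_{\mu_z}(x)\le K\ep\qquad(x\in A_z).
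\end{equation}

Let $t_z:=r_{j(z)+1}^s$. Set $p_z:=\exp(-n\ep^2/t_z^2)$ if $t_z\ge\ep$, and $p_z:=0$ otherwise. In both cases $t_z\omega_n(p_z)\le\ep$. Define $\lambda$ to be $\sum_{z\in Z}p_z\mu_z$ plus a unit mass at the centre of each root.

Let $x\in A_z$ and $j=j(z)$. If $j\ge1$ then $(z,j-1)$ is heavy, so $\lambda(B(x,5r_{j-1}))\ge1$. If $j=0$ then $5r_{j-1}>1$. In either case only radii below $5r_{j-1}$ contribute to $I_\lambda(x)$. By \eqref{eq:subadd} and \eqref{eq:muz},
\begin{equation}\label{eq:lambda}
I_\lambda(x)\le(5r_{j-1})^s\omega_n(p_z)+I_{\mu_z}(x)\le K\ep.
\end{equation}

\medskip\noindent\emph{Step 3: many disjoint groups.}
Let $L:=K_1n$, where the integer $K_1$ is fixed in Step 4 and depends only on $s$. If $\lambda(\Sigma)\le3L$, then $\lambda/(3K_1)$ has mass at most $n$. In that case \eqref{eq:subadd} and \eqref{eq:lambda} give $\Gamma_n(\Sigma,s)\le K_0\ep$ with $K_0:=K+\sqrt{\log(3K_1)}$, contrary to the hypothesis.

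Hence either there are at least $L$ roots, or $\sum_zp_z\ge2L$. Since each $p_z\le1$, we obtain a forest $\cn$ divided into $L$ \emph{groups}, all of one of the following two kinds:
\begin{enumerate}
\item[(i)] the tree of a root;
\item[(ii)] a set of nodes $(z,j(z)+1)$, with $z\in Z$ and $p_z>0$, for which $\sum p_z\ge1$.
\end{enumerate}
Nodes in different groups have disjoint outer balls.

\medskip\noindent\emph{Step 4: random signs.}
Let $m:=40n$, and choose the vectors $\zeta^v\in\{\pm1\}^m$ independently and uniformly. Fix $\eta\in\{\pm1\}^m$ and put $\xi_v:=\ip\eta{\zeta^v}/m$. The standard lower bound for binomial tails \cite{Mon90} gives a universal $\kappa>0$ with
\begin{equation}\label{eq:tail}
\mathbb P(\xi_v\ge\kappa t)\ge\kappa e^{-nt^2}\qquad(0\le t\le1).
\end{equation}
For $M\ge2$ independent copies $\xi_1,\dots,\xi_M$, symmetry and Jensen's inequality give
\[
2\,\E\max_l\xi_l\ge\E\max_{l\ge2}|\xi_l-\xi_1|\ge\E\max_{l\ge2}|\xi_l|.
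\]
Taking $t=\omega_n(1/M)$ in \eqref{eq:tail}, we obtain
\begin{equation}\label{eq:max}
\E\max_{l\le M}\xi_l\ge\kappa_1\omega_n(1/M),\qquad\kappa_1:=\tfrac12\kappa(1-e^{-\kappa/2}).
\end{equation}
This holds trivially for $M=1$.

In each group $g$ we choose a leaf $v_g$ and a sign $\sigma_g$, depending only on $(\xi_v)_{v\in g}$, such that
\begin{equation}\label{eq:gain}
\E\,\sigma_g\sum_{v\in[v_g]}r_v^s\xi_v\ge\kappa_1\ep.
\end{equation}
Ties are broken by a fixed order on the nodes.

In case (i), take $\sigma_g=1$. Start at the root and move at each stage to the child with the largest $\xi_v$. The variables further down the tree are independent of this choice. By \eqref{eq:theta}, \eqref{eq:max} and induction, the expected contribution of the nodes below $(x,j)$ is at least $\kappa_1\theta_j(x)$. The root is heavy and its own term has mean zero, so \eqref{eq:gain} holds.

In case (ii), choose the node that maximises $r_v^s|\xi_v|$, and let $\sigma_g$ be the sign of its $\xi_v$. By \eqref{eq:tail} with $t=\ep/t_z$, the node with centre $z$ satisfies $r_v^s\xi_v\ge\kappa\ep$ with probability at least $\kappa p_z$. Some node of the group therefore does so with probability at least $1-e^{-\kappa}$, which gives \eqref{eq:gain}.

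For $i\le m$ define
\[
X_{g,i}:=\sigma_g\eta_i\sum_{v\in[v_g]}r_v^s\zeta^v_i,\qquad Y_i(\eta):=\frac1L\sum_gX_{g,i}.
\]
Permuting the index $i$ in the array $(\eta_i\zeta_i^v)$ preserves its law and does not change any $\xi_v$. Hence $\E X_{g,i}$ does not depend on $i$, and it equals the left side of \eqref{eq:gain}. The variables $X_{g,i}$ are independent for different $g$ and are bounded by $K_2:=\sum_{j\ge0}r_j^s$. Since $n\ep^2\ge1$, Chebyshev's inequality gives
\[
\mathbb P\big(Y_i(\eta)<\kappa_1\ep/2\big)\le\frac{4K_2^2}{\kappa_1^2K_1}\le\frac1{40}
\]
for a suitable choice of $K_1$.

\medskip\noindent\emph{Step 5: extraction of coordinates.}
Call $i$ \emph{bad} for $\eta$ if $Y_i(\eta)<\kappa_1\ep/2$. The expected number of bad indices is at most $n$. By Markov's inequality and averaging over $\eta$, we can fix the $\zeta^v$ so that at least $2^{m-1}$ vectors $\eta$ have at most $2n$ bad indices.

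Some set of exactly $2n$ indices then contains all the bad indices of at least $2^{m-1}/\binom m{2n}$ of these vectors. The number of distinct restrictions of these vectors to the other $38n$ coordinates is at least
\[
\frac{2^{38n-1}}{(20e)^{2n}}>(19e)^{2n}\ge\sum_{i\le2n}\binom{38n}i.
\]
By the Sauer--Shelah lemma \cite{Sau72,She72}, the restrictions realise every sign pattern on some set $G$ of $2n$ of those coordinates.

Given $a\in\R^G$, we may thus choose $\eta$ with no bad index in $G$ and with $a_i\eta_i=|a_i|$ on $G$. Then
\[
\frac{\kappa_1\ep}2\|a\|_1\le\sum_{i\in G}|a_i|Y_i(\eta)=\frac1L\sum_g\sigma_g\sum_{v\in[v_g]}r_v^s\sum_{i\in G}a_i\zeta_i^v.
\]
Restricting each $\zeta^v$ to $G$ gives \eqref{eq:forest} with $\kappa_0=\kappa_1/2$.
\end{proof}

\section{The Sparsity Theorem}\label{sec:main}

In this section we state our main result, discuss its consequences, and then prove it.

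\begin{theorem}[\textbf{Sparsity Theorem}]\label{thm:main}
Let $V$ and $W$ be non-zero real Banach spaces, with admissible norms on the tensor powers of $V$. Let $\gamma\in(k,k+1]$ and $q\in\{0,\dots,k\}$. There is a constant $K$, depending only on $\gamma$, such that for every non-empty compact $\Sigma\subset V$ and every $n\ge1$,
\begin{align}
E_n(\Sigma)&\le K\big(\Gamma_n(\Sigma,\gamma-q)+\bT n^{-1/2}\big)&&\text{if }\bT<\infty,\label{eq:upper}\\
\Gamma_n(\Sigma,\gamma-q)&\le K\big(\bB E_n^\flat(\Sigma)+n^{-1/2}\big)&&\text{if }\bB<\infty.\label{eq:lower}
\end{align}
In particular, suppose that $W=\R$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $V$ is any Banach space and $\gamma\le1$;
\item[(b)] $V$ is a Hilbert space and $\gamma\le2$;
\item[(c)] $V$ is a Hilbert space with the contraction norms, and $\gamma$ is arbitrary.
\end{enumerate}
Then, with constants depending only on $\gamma$,
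\begin{equation}\label{eq:twosided}
E_n(\Sigma)+n^{-1/2}\asymp E^\flat_n(\Sigma)+n^{-1/2}\asymp\Gamma_n(\Sigma,\gamma-q)+n^{-1/2}.
\end{equation}
If in case (b) or (c) we also have $q\ge1$ and $\dim V\ge2n$, then $E_n(\Sigma)\asymp\Gamma_n(\Sigma,\gamma-q)+n^{-1/2}$.
\end{theorem}

\begin{remark}
The upper bound uses convex weights and features defined only on $\Sigma$. The lower bound allows arbitrary weights and uses features defined on all of $V$. Above the level $n^{-1/2}$, the constraint on the coefficients imposed in \cite{LM24} therefore costs only a constant factor in cases (a)--(c).
\end{remark}

\begin{remark}
If $\Sigma$ is a $1$-separated set of $M$ points, then $\Gamma_n(\Sigma,s)=\omega_n(n/M)$. This is the Spencer-type bound of \cite{RR22}. It shows why $\lambda$ must have mass $n$: a probability measure would give $\log M$ in place of $\log(M/n)$.
\end{remark}

\begin{remark}\label{rmk:poly}
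Suppose that $\bT<\infty$ and $\log N(\Sigma,r)\le Ar^{-p}$ for $r\le1$. By \eqref{eq:upper} and Lemma \ref{lem:pack}, with constants now also depending on $A$, $p$ and $\bT$,
\[
E_n(\Sigma)\le K\begin{cases}n^{-1/2}&\text{if }p<2s,\\ n^{-1/2}\log(2n)&\text{if }p=2s,\\ n^{-s/p}&\text{if }p>2s.\end{cases}
\]
Suppose also that $\log N(\Sigma,r)\ge A^{-1}r^{-p}$ for small $r$. Lemma \ref{lem:pack}, with $r$ a small multiple of $n^{-1/p}$, gives $\Gamma_n(\Sigma,s)\ge\kappa n^{-s/p}$. In cases (a)--(c) it follows that $E_n(\Sigma)$ has exact order $n^{-s/p}$ when $p>2s$. The number of features needed for accuracy $\ep$ then has the order of $\log N(\Sigma,(\ep/C)^{1/s})$.
\end{remark}

\begin{remark}
Let $\Sigma\subset L^2[0,1]$ be the unit ball of $\alpha$-H\"older paths, for which $p=1/\alpha$ \cite{KT59,Cle63}. In cases (b) and (c), the rate $n^{-1/2}$ is guaranteed when $\alpha(\gamma-q)>1/2$. When $\alpha(\gamma-q)<1/2$, the optimal rate is $n^{-\alpha(\gamma-q)}$.
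\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Fix a measure $\lambda$ on $\Sigma$ of mass at most $n$, and a finite $\tau$-net $\Sigma_0\subset\Sigma$ with $\tau\le1$. Apply Lemma \ref{lem:chain} to $\Sigma_0$ and $\lambda$, and set
\[
p_{j,z,l}:=\frac{2^{-j-1}}{k+1}\min\{1,\lambda(B(z,4^{-j}))\}.
\]
These weights sum to at most $n$. Given features $f_i$ and a convex combination $\vph$, let $u$ be supplied by Lemma \ref{lem:thin}. For $x\in\Sigma_0$, the estimates \eqref{eq:chain} and \eqref{eq:subadd} give
\[
\Lambda^q_{\vph-u}(x)\le K\sum_{j\ge0}4^{-js}\Big(\frac{\bT+\sqrt{j+1}}{\sqrt n}+\omega_n\big(\lambda(B(x,4^{-j-1}))\big)\Big)\le K\big(\bT n^{-1/2}+I_\lambda(x)\big).
\]
The last step compares the $j$th term involving $\omega_n$ with the part of $I_\lambda(x)$ over $[4^{-j-2},4^{-j-1}]$.

Since $\vph-u$ has $\Lip(\gamma)$ norm at most $2$, passing from $\Sigma_0$ to $\Sigma$ increases the error by at most $K\tau^{\gamma-k}$. Letting $\tau\to0$ and optimising over $\lambda$ proves \eqref{eq:upper}.

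\medskip\noindent\emph{Lower bound.} Assume first that $\Sigma$ is finite. It suffices to show that $E^\flat_n(\Sigma)\ge\kappa\ep/\bB$ whenever $\ep\ge n^{-1/2}$ and $\Gamma_n(\Sigma,s)>K_0\ep$. Let $\cn$ and $\zeta^v$ be given by the \emph{Forest Lemma} \ref{lem:forest}.

Choose unit vectors $e\in V$ and $w\in W$, and a functional $\ell\in V^*$ with $\ell(e)=\|\ell\|=1$. Let $b$ be a bump function of norm at most $2\bB$, and set $g(x):=b(x)\ell(x)^qw/q!$. The Leibniz rule and admissibility give $\|g\|_{\Lip(\gamma,V,W)}\le K\bB$. For $i\le2n$ define
\[
f_i(x):=\sum_{v\in\cn}\zeta_i^v\,r_v^\gamma\,g\Big(\frac{x-z_v}{r_v}\Big).
\]

We claim that $\|f_i\|_{\Lip(\gamma,V,W)}\le K\bB$. The nodes whose outer balls contain a given point are totally ordered by descent, so they have distinct radii. Summing a geometric series gives $\|D^lf_i\|\le K\bB$ for $l\le k$.

Now let $x,y\in V$ and $\rho:=\|x-y\|$. Only nodes whose outer balls contain $x$ or $y$ contribute to $D^kf_i(x)-D^kf_i(y)$. Those with $r_v\le2\rho$ contribute at most $K\bB\rho^{\gamma-k}$ in total. Consider the nodes with $r_v>2\rho$ whose outer balls contain $x$. All but the smallest satisfy $x\in B(z_v,r_v/2)$, so both $x$ and $y$ lie in the interior of $B(z_v,r_v)$. There the corresponding term is a polynomial of degree $q\le k$, and it contributes nothing. The same argument applies to $y$. At most two nodes remain, and by scaling each contributes at most $K\bB\rho^{\gamma-k}$. This proves the claim.

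The centre $x$ of a leaf $v'$ lies in $B(z_v,r_v/2)$ for every $v\in[v']$, and outside the outer balls of all other nodes. Therefore
\[
D^qf_i(x)[e^{\otimes q}]=\sum_{v\in[v']}\zeta_i^vr_v^s\,w.
\]
By \eqref{eq:forest}, every $\psi=\sum a_if_i$ satisfies $\sup_\Sigma\Lambda^q_\psi\ge\kappa_0\ep\|a\|_1$. Let $\vph$ be the average of the $2n$ functions $f_i$. If $u$ is a linear combination of $n$ of them, then the coefficient vector $a$ of $\vph-u$ has $\|a\|_1\ge1/2$. Dividing the features by $K\bB$ gives $E_n^\flat(\Sigma)\ge\kappa\ep/\bB$, as required.

For compact $\Sigma$, take a finite $\tau$-net $\Sigma_0\subset\Sigma$. Then $E_n^\flat(\Sigma_0)\le E_n^\flat(\Sigma)$. If $\|x-x_0\|\le\tau$ and $r\ge2\tau$, then $B(x,r)\supset B(x_0,r/2)$. Hence
\[
\Gamma_n(\Sigma,s)\le(2\tau)^s+2^s\Gamma_n(\Sigma_0,s),
\]
and letting $\tau\to0$ proves \eqref{eq:lower}.

\medskip\noindent\emph{The special cases.} The equivalence \eqref{eq:twosided} follows from Lemma \ref{lem:const} and $E_n^\flat\le E_n$. For the final assertion, fix $x_0\in\Sigma$ and orthonormal vectors $e_1,\dots,e_{2n}$. The features $x\mapsto\sin\ip{e_i}{x-x_0}$ have $\Lip(\gamma)$ norm at most $2$ and gradient $e_i$ at $x_0$. Any linear combination of $n$ of them misses the gradient of their average at $x_0$ by at least $1/(2\sqrt n)$. Thus $E_n(\Sigma)\ge1/(4\sqrt n)$ when $q\ge1$, and the proof is complete.
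\end{proof}

\section{Dependence on the Tensor Norms}\label{sec:tensor}

In this section $V$ is a Hilbert space and $W=\R$. For $\gamma>2$, Lemma \ref{lem:const} bounds only $\bB$ for the projective norms and only $\bT$ for the Hilbert norms. We examine these two cases in turn.

Call a set $\Phi(\Sigma)$ in a Hilbert space a \emph{copy} of $\Sigma$ if $\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le\sqrt2\|x-y\|$ for all $x,y\in\Sigma$. Packing numbers and majorising measures cannot distinguish $\Sigma$ from its copies, apart from a constant factor in the radii.

\begin{theorem}[\textbf{Saturation Theorem}]\label{thm:sat}
Use the projective tensor norms, and let $\gamma>2$ and $q=0$. For every non-empty finite $\Sigma\subset V$ and every $n\ge1$,
\[
\sup_{\Sigma'\text{ a copy of }\Sigma}E_n(\Sigma')+n^{-1/2}\asymp\Gamma_n(\Sigma,2)+n^{-1/2}.
\]
The lower bound is attained by features that are quadratic forms.
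\end{theorem}

\begin{remark}
For Fr\'echet smoothness, the improvement with $\gamma$ in \eqref{eq:holgrim} beyond $\gamma=2$ thus cannot be had without a dependence on the dimension. The theorem also shows that $\bT$ cannot be omitted from \eqref{eq:upper}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Truncating jets maps $\Lip(\gamma)$ into $\Lip(2)$ with norm at most $K$ \cite[Remark 2.5]{LM24}. Pushing measures forward shows that $\Gamma_n(\Sigma',2)\le2\Gamma_n(\Sigma,2)$ for every copy $\Sigma'$. The upper bound therefore follows from case (b) of Theorem \ref{thm:main}.

Conversely, suppose that $\ep\ge n^{-1/2}$ and $\Gamma_n(\Sigma,2)>K_0\ep$. Apply Lemma \ref{lem:forest} with $s=2$, and define $Y:V\to\ell_2(\cn)$ by
\[
Y_v(x):=\min\{r_v,(2r_v-\|x-z_v\|)_+\}.
\]
The closed annuli $r_v\le\|x-z_v\|\le2r_v$ are pairwise disjoint. Along any segment, at most one coordinate of $Y$ varies at a time, so $Y$ is $1$-Lipschitz. Hence $\Sigma':=\{(x,Y(x)):x\in\Sigma\}$ is a copy of $\Sigma$. Moreover $\|Y(x)\|^2\le\sum_j32^{-2j}<2$.

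Set $f_i(x,y):=\sum_v\zeta_i^vy_v^2$ for $i\le2n$. On $\Sigma'$ we have $|f_i|\le2$, $\|Df_i\|\le3$ and $\|D^2f_i\|\le2$. Since $k\ge2$, all Taylor remainders vanish. Thus $\|f_i\|_{\Lip(\gamma,\Sigma',\R)}\le3$.

If $x$ is the centre of a leaf $v'$, then $f_i(x,Y(x))=\sum_{v\in[v']}\zeta_i^vr_v^2$. Applying \eqref{eq:forest} to the average of the $f_i$, as in the proof of Theorem \ref{thm:main}, gives $E_n(\Sigma')\ge\kappa_0\ep/6$. This proves the lower bound.
\end{proof}

For the Hilbert tensor norms, the Hessian of a radial bump in $\R^d$ has norm of order $\sqrt d$. Our last result avoids bumps. It uses ridge functions supported on disjoint slices of $\Sigma$.

\begin{theorem}[\textbf{Ridge Lower Bound}]\label{thm:ridge}
Let $\Sigma\subset V$ be compact, and suppose that $A^{-1}r^{-p}\le\log N(\Sigma,r)\le Ar^{-p}$ for all small $r$, where $p>2$. There is a constant $\kappa=\kappa(\Sigma,\gamma)>0$ such that, for every choice of admissible tensor norms and every $n\ge1$,
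\[
E_n(\Sigma)\ge\kappa n^{-s/p}.
\]
Consequently, for the Hilbert tensor norms and every $\gamma$, the error $E_n(\Sigma)$ has exact order $n^{-s/p}$ whenever $p>\max\{2,2s\}$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and Remark \ref{rmk:poly}. In this proof constants may depend on $\Sigma$ and $\gamma$. After enlarging $A$, the upper bound on $N(\Sigma,r)$ holds for all $r>0$. Write $\Cov(U,r)$ for the least number of balls of radius $r$ that cover a set $U$. Let $r>0$ be small, and let $t\ge3$ be an integer to be chosen independently of $r$.

\medskip\noindent\emph{Step 1: removing the coarse structure.}
Let $U$ be the convex hull of a maximal $tr$-separated subset of $\Sigma$. Since $p>2$, Dudley's entropy bound shows that this subset, and hence $U$, has Gaussian width at most $K(tr)^{1-p/2}$. Sudakov's inequality then gives
\begin{equation}\label{eq:coarse}
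\log\Cov(U,r)\le Kt^{2-p}r^{-p},
\end{equation}
with $K$ independent of $t$ and $r$. Both inequalities may be found in \cite{LT91}.

Let $P$ be the nearest point map onto $U$, and set $Q(x):=x-P(x)$. Then $\|Q\|\le tr$ on $\Sigma$. Since $\ip{Q(y)}{P(x)-P(y)}\le0$, we have
\begin{equation}\label{eq:cocoercive}
\|Q(x)\|^2\ge\|Q(y)\|^2+2\ip{Q(y)}{x-y}+\|Q(x)-Q(y)\|^2.
\end{equation}

\medskip\noindent\emph{Step 2: many disjoint slices.}
For each unit vector $e$, let $y_e$ maximise $t^2r\ip ex+\|Q(x)\|^2$ over $x\in\Sigma$. Set $w_e:=t^2re+2Q(y_e)$, so that $r\le\|w_e\|\le2t^2r$. Maximality and \eqref{eq:cocoercive} give, for every $x\in\Sigma$,
\begin{equation}\label{eq:slice}
\ip ex\le\ip e{y_e}+r\qquad\text{and}\qquad\ip{w_e}{x-y_e}\le-\|Q(x)-Q(y_e)\|^2.
\end{equation}
Let $F$ be a maximal $r$-separated subset of the points $Q(y_e)$.

By the first inequality in \eqref{eq:slice}, $\Sigma$ lies within $r$ of the closed convex hull of the points $y_e$. It therefore lies within $2r$ of $U+\conv F$. By Maurey's lemma \cite{Pis81}, every point of $\conv F$ is within $r$ of an average of $t^2$ points of $F$. Hence
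\[
A^{-1}(8r)^{-p}\le\log\Cov(\Sigma,4r)\le\log\Cov(U,r)+t^2\log\#F.
\]
Fix $t$ so large that the right side of \eqref{eq:coarse} is at most $\frac12A^{-1}(8r)^{-p}$. Then $\log\#F\ge\kappa r^{-p}$. Taking $r$ to be a small multiple of $n^{-1/p}$, we obtain $\#F\ge2^{2n}$.

Label $2^{2n}$ of the corresponding pairs $(y_e,w_e)$ as $(y_\eta,w_\eta)$, with $\eta\in\{\pm1\}^{2n}$. By the second inequality in \eqref{eq:slice}, every point $x$ of the slice
\[
\Sigma_\eta:=\{x\in\Sigma:\ip{w_\eta}{x-y_\eta}\ge-r^2/4\}
\]
satisfies $\|Q(x)-Q(y_\eta)\|\le r/2$. The slices are therefore pairwise disjoint.

\medskip\noindent\emph{Step 3: the features.}
Fix a smooth function $\chi$ supported in $(-1/4,1/4)$ with $\chi(h)=h^q/q!$ near $0$. Set
\[
g_\eta(x):=r^\gamma\chi\big(r^{-2}\ip{w_\eta}{x-y_\eta}\big),\qquad f_i:=\sum_\eta\eta_ig_\eta.
\]
For any admissible norms we have $\|D^lg_\eta\|\le Kr^{\gamma-l}$ for $l\le k+1$, so $\|g_\eta\|_{\Lip(\gamma,V,\R)}\le K$. At each point of $\Sigma$, at most one $g_\eta$ has a non-zero jet. The $\Lip(\gamma,\Sigma,\R)$ norm involves only two points at a time, so $\|f_i\|_{\Lip(\gamma,\Sigma,\R)}\le K$.

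Finally, $\|D^qg_\eta(y_\eta)\|\ge r^\gamma(r^{-2}\|w_\eta\|)^q\ge r^s$. Given $\psi=\sum a_if_i$, choose $\eta$ with $\ip a\eta=\|a\|_1$. Then $\Lambda^q_\psi(y_\eta)\ge r^s\|a\|_1$. Taking $\vph$ to be the average of the $f_i$ gives $E_n(\Sigma)\ge\kappa r^s$, which completes the proof.
\end{proof}

\end{document}
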